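\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Rel}{\widetilde{R}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Monotonicity of Granular Approximations with respect to the Quantile Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A granular approximation repairs data that are inconsistent with a fuzzy relation by changing the decision values at minimal cost. When the cost is the $p$-quantile loss, the repaired values estimate $p$-quantiles, so they ought to grow with $p$. Palangeti\'c, Cornelis, Greco and S\l{}owi\'nski proved this by means of linear programming duality and two network flow algorithms. In this article, we prove it in a few lines with a classical exchange argument: swapping two solutions wherever they are in the wrong order preserves the constraints and lowers the total loss. The only fact needed about the losses is that the difference of two of them is increasing in the prediction. The proof covers all optimal solutions, all $t$-norms and all fuzzy relations at once. We also derive consequences for inexact and non-unique solutions and give a didactic example.
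\end{abstract}

\end{frontmatter}

\section{Introduction}

In many prediction problems, related instances are expected to receive related decisions. For example, a house that is better than another on every criterion should not be cheaper, and two similar houses should have similar prices. Data that violate such expectations are called inconsistent. For a crisp dominance relation, Kot\l{}owski and S\l{}owi\'nski \cite{KS} removed inconsistencies by relabeling the instances at minimal loss. Palangeti\'c et al.\ \cite{PCGS} carried this idea over to fuzzy relations and named the result a \textit{granular approximation}.

With the $p$-quantile loss, one obtains a granular approximation $\hat{A}_p$ for each $p \in [0,1]$. These sets can be read as quantiles only if
\begin{equation}
\label{eq:claim}
p \leq q \;\Rightarrow\; \forall u \in U,\ \hat{A}_p(u) \leq \hat{A}_q(u),
\end{equation}
where $U$ is the set of instances. This is Proposition 5.2 of \cite{PCGS}, stated for continuous Archimedean $t$-norms $T$ and $T$-preorder relations. Its proof occupies four appendices. The dual linear programs are modeled as flow problems, which $T$-transitivity reduces to bipartite networks. A generalized successive shortest path algorithm is designed for strict $t$-norms and is proved correct. Primal solutions are then recovered as path costs, and these costs are shown never to decrease while the algorithms run.

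Similar questions have been studied in other fields. For crisp orders, isotonic quantile estimates can be compared through min-max formulas \cite{MD,JMZ}. A shorter and more general method is to compare two optimal solutions with their pointwise minimum and maximum. It underlies the theory of parametric optimization on lattices of Topkis \cite{Topkis}; see also Milgrom and Shannon \cite{MS}. The closest work to ours is by Ghoshal and Chatterjee \cite{GC}, who used this method to show that quantile regression estimates with a submodular penalty do not cross for $0<p<q<1$. As they describe it, their argument combines submodularity with the piecewise linear geometry of the loss, and establishes that the minimum and maximum of two minimizers are again minimizers. Earlier, Fakoor et al.\ \cite[Proposition 2]{FKMST} showed by a case analysis that sorting crossed quantile estimates strictly lowers their total loss.

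This article applies the same exchange to granular approximations. The idea belongs to the works above, and (\ref{eq:claim}) could also be deduced from the general theorems of \cite{Topkis,MS}. Our contribution is to observe that the exchange replaces the whole flow construction of \cite{PCGS}, and to reduce it to one identity. We subtract the two loss functions before evaluating them, so that their non-linear parts cancel. As a result, the proof needs no submodularity, no convexity or piecewise linearity, no intermediate result on minimizers, and no cases according to the position of the observed value. The endpoints $p=0$ and $q=1$ need no separate treatment. Compared with \cite{PCGS}, this is a different and much shorter proof of a stronger statement. Compared with \cite{Topkis,GC,FKMST}, the gain is one of economy and not of principle. The proof of (\ref{eq:claim}) relies on no cited result.

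Section \ref{sec:preliminaries} fixes the notation and the optimization problems. Section \ref{sec:monotonicity} contains the proof. Further properties, on which the proof does not depend, are derived in Section \ref{sec:properties}. Section \ref{sec:example} works through a small example, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Fuzzy sets and connectives}

Let $U$ be a finite non-empty set. A fuzzy set is a mapping $A: U \to [0,1]$, and a fuzzy relation is a mapping $\Rel: U \times U \to [0,1]$. We write $A \cap B$ for the pointwise minimum, $A \cup B$ for the pointwise maximum, and $A \subseteq B$ if $A(u) \leq B(u)$ for all $u \in U$.

A $t$-norm is a commutative and associative operation $T$ on $[0,1]$ that has neutral element $1$ and is non-decreasing in each argument. Only the last property will matter. The $t$-norms in \cite[Proposition 5.2]{PCGS} are
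\begin{align*}
T_{L,\varphi}(x,y) &= \varphi^{-1}(\max(\varphi(x)+\varphi(y)-1,0)), \\
T_{P,\varphi}(x,y) &= \varphi^{-1}(\varphi(x)\varphi(y)),
\end{align*}
where $\varphi$ is an increasing bijection of $[0,1]$.

\subsection{Granular approximations}

For $p \in [0,1]$, the $p$-quantile loss of a prediction $\hat{y}$ at an observation $y$ is
\begin{equation}
\label{eq:loss}
L_p(y,\hat{y}) = (y-\hat{y})(p-\mathbf{1}_{y<\hat{y}}).
\end{equation}
Fix a $t$-norm $T$, a fuzzy relation $\Rel$, an increasing bijection $\varphi$ of $[0,1]$ and an observed fuzzy set $\bar{A}$. Put $a_u = \varphi(\bar{A}(u))$. A granular approximation with parameter $p$ is an optimal solution $A: U \to [0,1]$ of
\begin{equation}
\label{eq:problem}
\begin{aligned}
&\text{minimize} && C_p(A) = \sum_{u \in U} L_p(a_u,\varphi(A(u))) \\
&\text{subject to} && T(\Rel(u,v),A(v)) \leq A(u), \quad u,v \in U.
\end{aligned}
\end{equation}

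In \cite{PCGS}, this problem is written as the linear program
\begin{equation}
\label{eq:lp}
\begin{aligned}
&\text{minimize} && \sum_{u \in U} \big(p x_u + (1-p) y_u\big) \\
&\text{subject to} && x_u - y_u = a_u - \alpha_u, && u \in U, \\
& && x_u \geq 0,\ y_u \geq 0,\ 0 \leq \alpha_u \leq 1, && u \in U,
\end{aligned}
\end{equation}
together with, for all $u,v \in U$, the constraint $\varphi(\Rel(u,v)) + \alpha_v - 1 \leq \alpha_u$ if $T = T_{L,\varphi}$, or $\varphi(\Rel(u,v))\,\alpha_v \leq \alpha_u$ if $T = T_{P,\varphi}$. Its output is $A(u) = \varphi^{-1}(\alpha_u)$.

The two formulations have the same optimal sets $A$. Indeed, the constraints on $\alpha$ are those of (\ref{eq:problem}) with $\varphi$ applied to both sides. The objective of (\ref{eq:lp}) equals $C_p(A) + \sum_u \min(x_u,y_u)$, and for every $\alpha$ the least possible value of the last sum is $0$.

\section{Monotonicity of granular approximations}
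\label{sec:monotonicity}

We now prove the main result. The $t$-norm and the fuzzy relation are arbitrary.

\begin{proposition}
\label{prop:main}
Let $0 \leq p < q \leq 1$, and let $A$ and $B$ be any optimal solutions of (\ref{eq:problem}) with parameters $p$ and $q$, respectively. Then $A \subseteq B$.
\end{proposition}

\begin{proof}
The sets $A \cap B$ and $A \cup B$ are feasible. Indeed, for $u,v \in U$ the function $t = T(\Rel(u,v),\cdot)$ is non-decreasing, so
$$
t\big(\min(A(v),B(v))\big) = \min\big(t(A(v)),t(B(v))\big) \leq \min(A(u),B(u)),
$$
and the same holds with $\max$ in place of $\min$.

The indicator in (\ref{eq:loss}) does not depend on the parameter. Hence
\begin{equation}
\label{eq:difference}
D(y,\hat{y}) := L_p(y,\hat{y}) - L_q(y,\hat{y}) = (q-p)(\hat{y}-y).
\end{equation}
Put $\alpha_u = \varphi(A(u))$, $\beta_u = \varphi(B(u))$ and $V = \{u \in U;\ A(u) > B(u)\}$. Passing from $(A,B)$ to $(A \cap B, A \cup B)$ swaps the two values at each $u \in V$ and changes nothing else. Therefore
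\begin{equation}
\label{eq:swap}
\begin{aligned}
&\big[C_p(A) - C_p(A \cap B)\big] + \big[C_q(B) - C_q(A \cup B)\big] \\
&\qquad = \sum_{u \in V} \big(D(a_u,\alpha_u) - D(a_u,\beta_u)\big)
= (q-p) \sum_{u \in V} (\alpha_u - \beta_u).
\end{aligned}
\end{equation}
Both square brackets are at most $0$ by optimality, while $q-p$ and all terms of the last sum are positive. Thus $V$ is empty.
\end{proof}

Whichever optimal solution is returned as the output $\hat{A}_p$ for each $p$, we obtain (\ref{eq:claim}): for $p<q$ it is Proposition \ref{prop:main}, and for $p=q$ its two sides coincide. This proves \cite[Proposition 5.2]{PCGS} for both of its linear programs. For $p=q$, the statement has to refer to a single output, because optimal solutions need not be unique (see Section \ref{sec:example}).

\section{Properties}
\label{sec:properties}

The proof used only that $D(y,\cdot)$ is strictly increasing. It therefore also applies to the losses $|p-\mathbf{1}_{y<\hat{y}}|\,|y-\hat{y}|^k$ with $k>0$, for which
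$$
D(y,\hat{y}) = (q-p)\operatorname{sgn}(\hat{y}-y)\,|\hat{y}-y|^k.
$$
These include the asymmetric squared loss ($k=2$) and non-convex losses ($k<1$). Moreover, a swap creates no new values, so the membership degrees may be restricted to a finite scale of class labels, as in \cite{KS}.

We return to the quantile loss. Numerical solvers stop near the optimum, and identity (\ref{eq:swap}) bounds the amount by which their outputs can cross.

\begin{proposition}
\label{prop:inexact}
Let $p<q$. Let $A$ and $B$ be feasible sets such that $C_p(A)$ and $C_q(B)$ exceed the respective optimal values by at most $\delta$ and $\delta'$. Then
$$
\sum_{u \in U} \max\big(\varphi(A(u)) - \varphi(B(u)),0\big) \leq \frac{\delta+\delta'}{q-p}.
$$
\end{proposition}

\begin{proof}
Neither (\ref{eq:swap}) nor the feasibility of $A \cap B$ and $A \cup B$ required optimality. The square brackets in (\ref{eq:swap}) are now at most $\delta$ and $\delta'$.
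\end{proof}

It is remarked without proof in \cite[Section 4]{PCGS} that the extreme solutions for a parameter $p$ are found by running the linear program with $p-\epsilon$ and $p+\epsilon$. The next proposition justifies this, and shows that non-uniqueness is exceptional.

\begin{proposition}
\label{prop:unique}
Let $T$ be $T_{L,\varphi}$ or $T_{P,\varphi}$. Problem (\ref{eq:problem}) has a unique optimal solution for all but finitely many $p$. For every $p \in (0,1)$ and all sufficiently small $\epsilon>0$, the solutions for $p-\epsilon$ and $p+\epsilon$ are, respectively, the smallest and the largest optimal solution for $p$.
\end{proposition}

\begin{proof}
The feasible polyhedron of the linear program is non-empty and does not depend on $p$. Let $\mathcal{F}$ be the finite family of fuzzy sets given by its vertices. The objective is non-negative, so the optimum is attained. The optimal face is bounded, since $\min(x_u,y_u)=0$ and $|x_u-y_u| \leq 1$ on it. Hence this face is the convex hull of its vertices. It follows that, for every $p$, some member of $\mathcal{F}$ is optimal, and two distinct members are optimal if the solution is not unique.

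Two distinct sets cannot both be optimal for two different parameters, since by Proposition \ref{prop:main} each would contain the other. As $\mathcal{F}$ contains finitely many pairs, the first claim follows.

The cost $C_p(A)$ is continuous in $p$, so a member of $\mathcal{F}$ that is not optimal for $p$ is not optimal for nearby parameters either. Thus, for small $\epsilon$, the solutions for $p \pm \epsilon$ are unique, belong to $\mathcal{F}$ and are optimal for $p$. By Proposition \ref{prop:main}, every optimal solution for $p$ lies between them.
\end{proof}

\section{Didactic example}
\label{sec:example}

Let $U=\{u,v\}$, and write a fuzzy set as the pair $(A(u),A(v))$. We take the identity for $\varphi$, the $t$-norm $T_{L,\varphi}$, the observations $\bar{A}=(0,1)$, and the reflexive relation with $\Rel(u,v)=\Rel(v,u)=0.6$. Problem (\ref{eq:problem}) asks to minimize $(1-p)A(u)+p(1-A(v))$ subject to $|A(u)-A(v)| \leq 0.4$.

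Table \ref{tab:swap} shows the swap for $p=0.25$, $q=0.75$ and two feasible sets that are in the wrong order at $u$.

\begin{table}[H]
\centering
\begin{tabular}{l|cc|cc|c}
\toprule
 & set for $p$ & cost & set for $q$ & cost & total \\ \midrule
before & $(0.5,0.5)$ & $0.50$ & $(0.3,0.7)$ & $0.30$ & $0.80$ \\
after  & $(0.3,0.5)$ & $0.35$ & $(0.5,0.7)$ & $0.35$ & $0.70$ \\
\bottomrule
\end{tabular}
\caption{Two feasible sets before and after the swap}
\label{tab:swap}
\end{table}

One of the two costs rises, but the total falls by $(0.75-0.25)(0.5-0.3)=0.1$, as (\ref{eq:swap}) predicts. Hence the original sets were not both optimal.

The optimal solution is $(0,0.4)$ for $0<p<0.5$ and $(0.6,1)$ for $0.5<p<1$. For $p=0.5$, the optimal solutions are the pairs $(s,s+0.4)$ with $0 \leq s \leq 0.6$. They run from the first of these sets to the second, in agreement with Proposition \ref{prop:unique}. Finally, for $p=0.25$, $q=0.75$, $A=(0.6,1)$ and $B=(0,0.4)$, we may take $\delta=\delta'=0.3$ in Proposition \ref{prop:inexact}. Both sides of its inequality then equal $1.2$, so the bound is sharp.

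\section{Conclusion and future work}
\label{sec:conclusion}

We derived the monotonicity of granular approximations from two facts: the feasible sets are closed under intersection and union, and $L_p-L_q$ is strictly increasing in the prediction for $p<q$. The property thus depends neither on the $t$-norm, nor on the transitivity of the relation, nor on the algorithm that selects a solution.

The flow algorithms of \cite{PCGS} remain of interest for computing the approximations, which our argument does not do. A natural next step is to bound the number of exceptional parameters in Proposition \ref{prop:unique}, and to use the nesting of the solutions to compute the whole family $\hat{A}_p$, $p \in [0,1]$, efficiently.

\begin{thebibliography}{9}

\bibitem{KS}
W.~Kot\l{}owski, R.~S\l{}owi\'nski, Statistical approach to ordinal classification with monotonicity constraints, in: ECML/PKDD Workshop on Preference Learning, 2008.

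\bibitem{PCGS}
M.~Palangeti\'c, C.~Cornelis, S.~Greco, R.~S\l{}owi\'nski, A novel machine learning approach to data inconsistency with respect to a fuzzy relation, arXiv:2111.13447 (2021). Journal version: Granular approximations: a novel statistical learning approach for handling data inconsistency with respect to a fuzzy relation, Information Sciences (2023). Our references are to the arXiv version.

\bibitem{MD}
A.~M\"osching, L.~D\"umbgen, Monotone least squares and isotonic quantiles, arXiv:1901.02398 (2019).

\bibitem{JMZ}
A.~I.~Jordan, A.~M\"uhlemann, J.~F.~Ziegel, Optimal solutions to the isotonic regression problem, arXiv:1904.04761 (2019).

\bibitem{Topkis}
D.~M.~Topkis, Minimizing a submodular function on a lattice, Operations Research 26~(2) (1978) 305--321.

\bibitem{MS}
P.~Milgrom, C.~Shannon, Monotone comparative statics, Econometrica 62~(1) (1994) 157--180.

\bibitem{GC}
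D.~Ghoshal, S.~Chatterjee, An exact pointwise characterization for total variation denoising in quantile regression, arXiv:2605.01237 (2026).

\bibitem{FKMST}
R.~Fakoor, T.~Kim, J.~Mueller, A.~J.~Smola, R.~J.~Tibshirani, Flexible model aggregation for quantile regression, Journal of Machine Learning Research 24 (2023), arXiv:2103.00083.

\end{thebibliography}

\end{document}
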